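# Nonmonotone mesh sequences and the cost of stationary points at every order of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the search for a point with $\|\nabla f(x)\|\le\varepsilon$ in an infinite-dimensional Hilbert space. The function $f$ may be nonconvex, is bounded below, and has a Lipschitz gradient and a Lipschitz $p$-th derivative, $p\ge2$, with known constants. Only approximate gradients are available. The method chooses their tolerance, and errors within that tolerance are arbitrary. For small $\varepsilon$ we determine, up to logarithmic factors, how many evaluations are needed at each tolerance. One deterministic method attains all these numbers at once, and the lower bounds hold for randomized methods. If tolerance $\tau$ costs $\tau^{-\gamma}$, the optimal evaluation work has exponent $\max\{\frac74,\frac32+\gamma\}$ in $1/\varepsilon$ for $p=2$, and $\max\{\frac53,\frac43+\frac{2p\gamma}{3(p-1)},1+\frac1p+\gamma\}$ for $p\ge3$. For every $\gamma>0$, methods that only refine their tolerance are worse by a power of $1/\varepsilon$.

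**Keywords:** multilevel optimization, inexact gradients, nonmonotone refinement, worst-case complexity.

## 1. Descent methods on a hierarchy of meshes

This paper concerns the cost of minimization in Hilbert space when gradients come from discretizations.

Let $f:X\to\mathbb R$ be a smooth function on a real Hilbert space $X$, and let its discretizations $f^n$ satisfy
$$\|\nabla f^n(x)-\nabla f(x)\|\le\tau_n. \tag{1}$$
With mesh size $h$, an error $O(h^s)$ and a cost $O(h^{-d})$, the tolerance $\tau$ costs $O(\tau^{-\gamma})$, where $\gamma=d/s$. A method has to decide on which mesh each gradient is computed.

Sachs and Sachs (2011) treated discretization errors as perturbations in their theory of nonmonotone line searches. Under (1) they showed that steepest descent with suitable refinement drives the gradient of the original function to zero. Their theorem does not say what this costs, or whether refinement is the right strategy.

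Multilevel methods also return to coarse meshes, see Nash (2000), Gratton, Sartenaer and Toint (2008), and Calandra et al. (2021). The nonconvex complexity bounds in the last two papers have the same order as those of one-level methods. Weissmann, Wilson and Zech (2022) and Van Dessel and Glineur (2023) optimize the tolerances within a given iteration. For convex functions and $\gamma>2$, Paing and Jacot (2026) obtain the optimal cost with a randomized method.

With exact gradients, the complexity is known up to logarithms. It is $\varepsilon^{-7/4}$ for a Lipschitz Hessian and $\varepsilon^{-5/3}$ for a Lipschitz $p$-th derivative with $p\ge3$. The upper bounds are in Carmon et al. (2017) and Li and Lin (2023). The lower bounds are due to Zhou (2026), and to Zhang et al. (2026) for randomized methods. With exact derivatives up to order $p$ the complexity is $\varepsilon^{-(p+1)/p}$, see Birgin et al. (2017) and Carmon et al. (2020). The closest result to ours is a trade-off for $p=2$ between exact gradients and approximate Hessians by Adil et al. (2025).

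Our goal is the optimal use of the whole hierarchy, for every $p\ge2$, from gradients and (1) alone. For $p\ge3$ and the cost $\tau^{-\gamma}$ the outcome is as follows, up to logarithmic factors.

| range of $\gamma$ | optimal work | tolerance that dominates the work |
|---|---|---|
| $\gamma\le\frac{p-1}{2p}$ | $\varepsilon^{-5/3}$ | $1$ |
| $\frac{p-1}{2p}\le\gamma\le\frac{p-1}{p}$ | $\varepsilon^{-\frac43-\frac{2p\gamma}{3(p-1)}}$ | $\varepsilon^{\frac{2p}{3(p-1)}}$ |
| $\gamma\ge\frac{p-1}{p}$ | $\varepsilon^{-1-\frac1p-\gamma}$ | $\varepsilon$ |

In the first range, discretization does not change the exponent. In the second, for $p\ge4$, the bottleneck is an intermediate mesh. In the third, a gradient method spends the equivalent of $\varepsilon^{-(p+1)/p}$ finest gradients, which is the iteration count of an optimal method of order $p$. Thus smoothness beyond order three, which does not improve the exponent for exact gradients, does improve it here. Methods that only refine need work of order at least $\varepsilon^{-5/3-\gamma}$ in all three ranges.

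Section 2 states the general theorems, which do not refer to a cost function. Section 3 shows how to follow the gradient along a path and treats the third range. Section 4 solves linear equations with matrix-vector products that are mostly of low precision. Section 5 combines these tools into the general method, and Section 6 proves the lower bounds. Section 7 derives the work estimates and returns to nested subspaces.

## 2. General setting and complexity theorems

Fix an integer $p\ge2$ and $\Delta\ge1$. Let $\mathcal F_p(\Delta)$ consist of all $f\in C^p(X)$ such that $\nabla f$ and $D^pf$ are Lipschitz continuous with constant $1$ and $f(0)-\inf f\le\Delta$. Other Lipschitz constants reduce to this case by scaling $x$ and $f$.

An **oracle** for $f$ is a map $G:X\times(0,1]\to X$ with
$$\|G(x,\tau)-\nabla f(x)\|\le\tau .$$
A method makes queries $(x,\tau)$, each depending on the earlier answers, and returns a point. It **succeeds** if $\|\nabla f\|\le\varepsilon$ at that point. Vector operations are exact and are not counted.

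The letters $c,C$ denote positive constants that depend only on $p$ and, where a cost function is present, on its parameters. We always assume $0<\varepsilon\le\varepsilon_0(p)$, with $\varepsilon_0(p)$ sufficiently small. Set
$$\Lambda=\log(1/\varepsilon),\qquad q=\min\{p,3\},\qquad \alpha_p=\frac32+\frac1{2q},$$
so that $\alpha_2=7/4$ and $\alpha_p=5/3$ for $p\ge3$. Define
$$N(\tau)=\Delta\,\min\big\{\delta\,\varepsilon^{-2},\ \sqrt\delta\,\varepsilon^{-\alpha_p}\big\},\qquad \delta=\tau^{1-1/p}. \tag{2}$$
This function increases from $N(\varepsilon)=\Delta\varepsilon^{-1-1/p}$ to $N(1)=\Delta\varepsilon^{-\alpha_p}$.

**Theorem 1** *There is a deterministic method, depending only on $p$ and $\varepsilon$, that succeeds for every $f\in\mathcal F_p(\Delta)$ and every oracle. It uses no tolerance below $\varepsilon\Lambda^{-C}$. For all $\tau\in[\varepsilon,1]$ simultaneously, it makes at most $\Lambda^CN(\tau)$ queries of tolerance at most $\tau$.*

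**Theorem 2** *Let $X$ be infinite-dimensional. There are constants $c_0,C_0>0$ with the following property. Consider a possibly randomized method whose total number of queries has some finite bound. Assume one of the following.*

*(a) For some $\tau\in[C_0\varepsilon,1]$, it makes at most $c_0N(\tau)$ queries of tolerance at most $\tau$.*

*(b) Its tolerances never increase, and it makes at most $c_0N(1)$ queries of tolerance at most $C_0\varepsilon$.*

*Then it fails with probability at least $1/2$ for some $f\in\mathcal F_p(\Delta)$ and some oracle.*

We begin with an interpolation lemma. It converts the absolute error of the oracle into a relative error for differences.

**Lemma 1** *Let $f\in\mathcal F_p(\Delta)$, $x,s\in X$ and $0<\delta\le1$. With at most $p$ queries of tolerance $(c\delta)^{p/(p-1)}$ one can compute either of two vectors $\mathsf D$, $\mathsf H$ satisfying*
$$\|\mathsf D(x,s,\delta)-(\nabla f(x+s)-\nabla f(x))\|\le\delta\|s\|,\qquad \|\mathsf H(x,s,\delta)-\nabla^2f(x)s\|\le\delta\|s\| .$$

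*Proof.* Let $s\ne0$, $u=s/\|s\|$, $r=(c\delta)^{1/(p-1)}$ and $\phi(t)=\nabla f(x+tu)$. The Taylor polynomial $Q$ of $\phi$ at $0$ of degree $p-1$ satisfies $\|\phi-Q\|\le r^p$ and $\|\phi'-Q'\|\le r^{p-1}$ on $[0,r]$.

Let $\pi$ be the polynomial of degree at most $p-1$ that interpolates $G(x+tu,r^p)$ at $p$ equidistant nodes of $[0,r]$. At the nodes, $\|\pi-Q\|\le2r^p$. Lagrange's formula gives $\|\pi'-Q'\|\le Cr^{p-1}$ on $[0,r]$. For small $c$ we obtain $\|\pi'-\phi'\|\le\delta$ there.

Take $\mathsf H=\|s\|\pi'(0)$. If $\|s\|\le r$, take $\mathsf D=\pi(\|s\|)-\pi(0)$. Otherwise take $\mathsf D=G(x+s,r^p)-G(x,r^p)$, whose error is at most $2r^p\le\delta\|s\|$. ■

We call each of these computations an **operation of precision $\delta$**.

## 3. Gradients along a path

The following rule updates the gradient from earlier points, chosen by the binary digits of the iteration index. Nested reference points of this kind are used for stochastic gradients by Zhou, Xu and Gu (2020).

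**Tracking rule**
Let $0<\xi\le h\le1$, and let points $x_0,x_1,\dots$ with $\|x_{k+1}-x_k\|\le h$ arrive one at a time. Let $J\ge0$ be the smallest integer with $2^Jh\ge\xi^{1/p}$. Choose $\xi_0,\dots,\xi_{J-1}>0$ with sum at most $\xi/2$, and put $\delta_j=\xi_j/(2^jh)$.

If $2^J$ divides $k$, set $g_k=G(x_k,\xi/2)$. Otherwise let $2^j$ be the largest power of two dividing $k$, and set
$$g_k=g_{k-2^j}+\mathsf D(x_{k-2^j},\,x_k-x_{k-2^j},\,\delta_j).$$

**Lemma 2** *We have $\|g_k-\nabla f(x_k)\|\le\xi$ for all $k$. Up to index $n$, the rule uses at most $1+nh\xi^{-1/p}$ direct queries and, for each $j<J$, at most $n2^{-j}$ operations of precision $\delta_j$.*

*Proof.* Unrolling the recursion writes $g_k$ as one direct query plus at most one difference for each $j<J$. The error of that difference is at most $\delta_j2^jh=\xi_j$. The counts follow from the number of multiples of $2^j$ and from $2^{-J}\le h\xi^{-1/p}$. ■

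This already suffices when accuracy is expensive.

**Theorem 3** *Let tolerance $\tau$ cost $\tau^{-\gamma}$ with $\gamma>1-1/p$. Normalized steepest descent with the tracking rule succeeds on $\mathcal F_p(\Delta)$ with total work at most $C\Delta\varepsilon^{-1-1/p-\gamma}$.*

*Proof.* Put $h=\varepsilon/2$, $\xi=\varepsilon/4$ and $x_0=0$. Stop if $\|g_k\|\le3\varepsilon/4$, and otherwise set $x_{k+1}=x_k-hg_k/\|g_k\|$. Each step satisfies
$$f(x_{k+1})-f(x_k)\le-h(\|g_k\|-\xi)+h^2/2\le-\varepsilon^2/8 .$$
Hence the method succeeds after $n\le8\Delta\varepsilon^{-2}$ steps. The direct queries cost at most $C\Delta\varepsilon^{-1-1/p-\gamma}$.

Let $b=\gamma p/(p-1)>1$. An operation of precision $\delta$ costs at most $C\delta^{-b}$. Choose $\xi_j=\frac12(2^\sigma-1)\,\xi\,2^{-\sigma(J-j)}$ with $\sigma=(b-1)/(2b)$. The differences then cost at most
$$Cn\sum_{j<J}2^{-j}\delta_j^{-b}\le Cn\,2^{J(b-1)}\sum_{j<J}2^{-(J-j)(b-1)/2}\le Cn\,2^{J(b-1)} .$$
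Since $2^J\le C\varepsilon^{-(1-1/p)}$, this is the asserted bound. ■

## 4. A fractional heavy ball iteration

In this section $H$ is self-adjoint with $\|H\|\le1$, and $A=H+\mu I$ with $0<\mu\le1/2$. We do not assume that $A$ is positive. A product of precision $\delta$ is any vector within $\delta\|v\|$ of $Hv$. Adding $\mu v$ gives such a product for $A$. We call $z$ a **negative direction** if
$$\langle Hz,z\rangle<-\tfrac\mu4\|z\|^2 .$$

We want to solve $Ad=b$ with about $\mu^{-1/2}$ products, of which only about $(\delta/\mu)^{1/2}$ have precision $\delta$ or better. A heavy ball trajectory can be extrapolated from its second differences, so old products can be reused. The resulting errors must be damped at every frequency. We achieve this by lowering the order of the time derivative slightly below two. This is the constant phase margin of Bode (1945), discretized by the fractional differences studied in Lubich (1986).

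For $\sigma\ge0$, let $\partial^\sigma$ denote convolution of a sequence with the absolutely summable Taylor coefficients of $(1-t)^\sigma$. Thus $(\partial^\sigma x)_k$ is $x_k$ plus a combination of earlier terms, $(\partial x)_k=x_k-x_{k-1}$, and $\partial^\sigma\partial^{\sigma'}=\partial^{\sigma+\sigma'}$.

On $\ell^2(\mathbb Z;X)$ the operator $\partial^\sigma$ is the Fourier multiplier $(1-e^{i\varphi})^\sigma$. In particular $\|(\partial^\sigma)^*w\|=\|\partial^\sigma w\|$. Let $J\ge2$ and $\nu=1-1/J$. We have $|\arg(1-e^{i\varphi})|\le\pi/2$, $|1-e^{i\varphi}|\le2$ and $\cos(\nu\pi/2)\ge1/J$. Parseval's identity therefore gives
$$\langle\partial^\nu w,w\rangle\ge\frac1J\|\partial^{\nu/2}w\|^2\ge\frac1{2J}\|\partial^{1/2}w\|^2 . \tag{3}$$

Let $J\ge2$ be the smallest integer with $2^J\ge C_1J^{7/2}\mu^{-1/2}$, and put $K=2^J$ and $\kappa=c_1J^{-5}$. The absolute constants $c_1$ and $C_1$ are fixed below. Note that $K\le C\mu^{-1/2}\log^4(1/\mu)$.

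**Fractional heavy ball iteration**
Let $x_k=0$ for $k\le0$. Write $a=\partial^2x$ and $\bar x_k=(x_k+x_{k-1})/2$.

When a dyadic interval $I=\{t_I-2^j+1,\dots,t_I\}$ with $2^j\mid t_I$ and $j<J$ has been completed, compute products $Y_I$ and $Y_I'$ of precision $4^{-j}$ of $A$ with
$$m_I=\sum_{i\in I}a_i\qquad\text{and}\qquad m_I'=\sum_{i\in I}\big(t_I-i+\tfrac12\big)a_i .$$
For $k=1,\dots,K$, split $\{1,\dots,k-1\}$ into dyadic intervals by the binary expansion of $k-1$. Summing over these intervals, define $x_k$ by
$$(\partial^{1+\nu}x)_k=\kappa(b-y_k),\qquad y_k=\sum_I\big(Y_I'+(k-t_I)Y_I\big). \tag{4}$$
Finally, for $z=x_K$ and for $z=(\partial^{1/2}x)_K$, estimate $\langle Hz,z\rangle$ by a product of precision $\mu/8$. If an estimate is below $-\frac38\mu\|z\|^2$, return that $z$. Otherwise return $d=\frac1K\sum_{k=1}^K\bar x_k$.

**Lemma 3** *The iteration returns a negative direction or a vector $d$ with $\|Ad-b\|\le\|b\|/2$. For every $\delta>0$, at most $6K\sqrt\delta$ of its products have precision parameter at most $\delta$, and none has a parameter below $K^{-2}$.*

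*Proof.* There are at most $2K2^{-j}$ products of precision $4^{-j}$ and two of precision $\mu/8\ge K^{-2}$. This gives the counts.

A returned $z$ is a negative direction. If none is returned, both tested vectors satisfy
$$\langle Az,z\rangle\ge\tfrac\mu2\|z\|^2 . \tag{5}$$
Assume this, and normalize $\|b\|=1$. Write $\|\cdot\|_K$ for the $\ell^2$ norm over $1\le k\le K$.

*Extrapolation error.* Put $e_k=A\bar x_k-y_k$. We have
$$\bar x_k=\sum_{i\le k}\big(k-i+\tfrac12\big)a_i=\tfrac12a_k+\sum_I\big(m_I'+(k-t_I)m_I\big).$$
The sum contains at most one interval of each length $2^j$, and that interval satisfies $k-t_I\le2^j$. Since $\|A\|\le2$,
$$\|e_k\|\le\|a_k\|+\sum_{j<J}2^{1-j}\sum_{k-2^{j+1}\le i<k}\|a_i\| .$$
Young's inequality yields
$$\|e\|_K\le5J\|a\|_K . \tag{6}$$
Equation (4) now reads
$$(\partial^{1+\nu}x)_k+\kappa A\bar x_k=\kappa(b+e_k),\qquad 1\le k\le K. \tag{7}$$

*Stability.* Let $u=\partial^{1/2}x$. Let $w$ and $\phi$ equal $\partial u$ and $b+e$, respectively, for $1\le k\le K$, and let both vanish elsewhere. Apply $\partial^{1/2}$ to (7), multiply by $w_k$, and sum. The terms containing $A$ telescope, and we obtain
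$$\langle\partial^\nu w,w\rangle+\tfrac\kappa2\langle Au_K,u_K\rangle=\kappa\langle\partial^{1/2}\phi,w\rangle\le\kappa\|\phi\|\,\|\partial^{1/2}w\| .$$
For $k\le K$ we have $a_k=(\partial^{1/2}w)_k$. By (3), (5) and (6),
$$\|a\|_K\le\|\partial^{1/2}w\|\le2\kappa J\big(\sqrt K+5J\|a\|_K\big).$$
For $c_1\le1/20$ it follows that
$$\|a\|_K\le4\kappa J\sqrt K . \tag{8}$$

*Energy.* Let $v$ equal $\partial x$ for $1\le k\le K$ and vanish elsewhere. Then $\|v\|\le K\|a\|_K$. Multiplying (7) by $v_k$ and summing gives
$$\langle\partial^\nu v,v\rangle+\kappa\big(\tfrac12\langle Ax_K,x_K\rangle-\langle b,x_K\rangle\big)=\kappa\langle e,v\rangle .$$
By (5), the bracket is at least $-1/\mu$. With (3), (6) and (8) we obtain
$$\|\partial^{\nu/2}v\|^2\le J\big(\kappa/\mu+80\kappa^3J^3K^2\big). \tag{9}$$

*Residual.* Let $\chi$ be the indicator of $\{1,\dots,K\}$. Since $K^{1-\nu}=2$,
$$\|\partial^{\nu/2}\chi\|^2\le C\int_0^\pi\varphi^\nu\min\{K,1/\varphi\}^2\,d\varphi\le CJ .$$
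Averaging (7) and using the Cauchy–Schwarz inequality with (6), (8) and (9), we find
$$\|Ad-b\|\le\frac{\|e\|_K}{\sqrt K}+\frac{\|\partial^{\nu/2}v\|\,\|\partial^{\nu/2}\chi\|}{\kappa K}\le20\kappa J^2+C\sqrt\kappa\,J^{5/2}+\frac{CJ}{K\sqrt{\kappa\mu}} .$$
This is at most $1/2$ if we first choose $c_1$ small and then $C_1$ large. ■

Iterative refinement, as in Wilkinson (1963), turns this into a small backward error.

**Lemma 4** *Let $b\ne0$ and $0<\eta\le\mu$. With $O(\log(1/\eta))$ calls of the iteration, and as many products of precision $\eta/10$, one obtains a negative direction or a vector $d\ne0$ with $\|Ad-b\|\le\eta\|d\|$.*

*Proof.* Start with $d=0$. Compute an approximation $b'$ of $b-Ad$ with error at most $\eta\|d\|/10$, and stop if $\|b'\|\le0.9\,\eta\|d\|$. Otherwise call the iteration with right-hand side $b'$. Return a negative direction if one is found. If not, add the result to $d$ and repeat.

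Let $\rho=\|b-Ad\|$. If we do not stop, the error in $b'$ is less than $\|b'\|/9$. The next residual is therefore at most $(\frac12+\frac19)\|b'\|\le\frac{11}{16}\rho$. Since $\|d\|\ge(\|b\|-\rho)/2$, the test is passed once $\rho\le\eta\|b\|/5$. ■

## 5. A Newton-type method with inexact gradients

We now construct a step of length $O(\varepsilon^{1/q})$ that either succeeds or lowers $f$ by an amount of order $\varepsilon^{1+1/q}$. The use of failed convexity to obtain descent follows Carmon et al. (2017). The control of third derivatives by second derivatives is modelled on the convex case in Nesterov (2021).

Fix $x$ and let $H=\nabla^2f(x)$. Let $T=D^3f(x)$ if $p\ge3$, and $T=0$ if $p=2$. There is a constant $M=M(p)$ with
$$\|\nabla^2f(x+s)-H-T[s]\|\le M\|s\|^{q-1}.$$
For $p\le3$ this follows from the definition of the class. For $p\ge4$, consider $t\mapsto\nabla^2f(y+tu)$ with $y\in X$ and $\|u\|=1$. Its Taylor polynomial of degree $p-2$ is bounded by $2$ on $[0,1]$ and so has bounded coefficients. Thus the second derivative of this map is bounded uniformly in $y$ and $u$, which gives the claim.

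Put $\omega=10^{-5}$, and define $\ell$, $\mu$ and $E$ by
$$2\mu\ell=\varepsilon,\qquad M(5\ell)^{q-1}=\omega\mu,\qquad E=\mu\ell^2 .$$
Then $\ell\asymp\varepsilon^{1/q}$, $\mu\asymp\varepsilon^{1-1/q}$, and
$$\|\nabla^2f(x+s)-H-T[s]\|\le\omega\mu\qquad\text{for }\|s\|\le5\ell . \tag{10}$$
Suppose that $g$ is given with $\|g-\nabla f(x)\|\le\omega\mu\ell$. We use the cubic model and its computable approximation
$$P(s)=\langle g,s\rangle+\tfrac12\langle Hs,s\rangle+\tfrac16T[s,s,s],$$
$$\tilde P(s)=\big\langle g+\tfrac23\mathsf D(x,s/2,\omega\mu)+\tfrac16\mathsf D(x,s,\omega\mu),\,s\big\rangle .$$
Simpson's rule is exact for $t\mapsto\langle\nabla P(ts),s\rangle$. Hence (10) gives, for $\|s\|\le5\ell$,
$$|f(x+s)-f(x)-P(s)|\le18\omega E,\qquad|\tilde P(s)-P(s)|\le25\omega E . \tag{11}$$

**Local step**
Set $s_0=0$, $g_0=g$ and $A=H+\mu I$. For $k=0,1,\dots$ do the following.

1. If $\|g_k\|\le\mu\ell$, stop and report $x+s_k$ as the solution.
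2. Apply Lemma 4 with $b=-g_k$ and $\eta=\omega\mu$. If it returns a negative direction $z$, exit with the candidates $\pm\ell z/\|z\|$. Otherwise call its result $d_k$.
3. If $-\langle g_k,d_k\rangle<\frac\mu2\|d_k\|^2$, exit with the candidates $\pm\ell d_k/\|d_k\|$. Otherwise define $n_k>0$ by $\mu n_k^2=-\langle g_k,d_k\rangle$, and set $a_k=\ell d_k/n_k$.
4. If $n_k>2^{-k}\ell/10$, exit with the candidates $a_0/10$ and $\pm a_i\pm a_j\pm a_k$, where $i,j\le k$.
5. Set $s_{k+1}=s_k+d_k$ and $g_{k+1}=g_k+\mathsf D(x+s_k,d_k,\omega\mu)+\mu d_k$.

On exit, return a candidate with the smallest value of $\tilde P$.

**Lemma 5** *The local step ends after $O(\Lambda)$ passes. It either reports a point with $\|\nabla f\|\le\varepsilon$, or returns $s$ with $\|s\|\le5\ell$ and $f(x+s)\le f(x)-E/400$.*

*Proof.* From $\|Ad_k+g_k\|\le\omega\mu\|d_k\|$ we get
$$\langle Hd_k,d_k\rangle\le-\langle g_k,d_k\rangle-(1-\omega)\mu\|d_k\|^2 .$$
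So $d_k$ is a negative direction at an exit in Step 3. In the other case,
$$\|d_k\|\le\sqrt2\,n_k,\qquad\|a_k\|\le\sqrt2\,\ell,\qquad\langle Ha_k,a_k\rangle\le E . \tag{12}$$
In particular, all candidates have norm at most $5\ell$.

As long as Step 4 is passed, we have $\sum_jn_j\le\ell/5$ and $\sum_j\|d_j\|\le0.3\,\ell$. Moreover $\mu\ell<\|g_k\|\le3\|d_k\|\le2^{-k}\ell$, which bounds the number of passes.

The vector $g_k-\mu s_k$ differs from $\nabla f(x+s_k)$ by at most $2\omega\mu\ell$. At a stop in Step 1 we therefore have $\|\nabla f(x+s_k)\|\le2\mu\ell=\varepsilon$.

It remains to show that at every exit some candidate has $P\le-E/300$. By (11), the returned candidate then lowers $f$ by at least $E/300-68\omega E\ge E/400$.

At an exit in Step 2 or 3, the mean of $P$ over the two candidates is at most $-E/8$.

Consider an exit in Step 4, and suppose that all candidates have $P>-E/300$. Average $P(\pm a_i\pm a_j\pm a_k)$ over the four sign patterns with a prescribed product. All terms cancel except
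$$\tfrac12\big(\langle Ha_i,a_i\rangle+\langle Ha_j,a_j\rangle+\langle Ha_k,a_k\rangle\big)\pm T[a_i,a_j,a_k],$$
where the last sign is the prescribed product. With (12) this shows
$$|T[a_i,a_j,a_k]|\le2E\qquad(i,j\le k). \tag{13}$$
If $k=0$, then $\langle g,a_0\rangle=-\mu n_0\ell<-E/10$. Hence
$$P(a_0/10)\le-\frac E{100}+\frac E{200}+\frac E{3000}<-\frac E{300},$$
a contradiction.

If $k\ge1$, then Step 5, the backward error of $d_{k-1}$ and (10) give
$$\big\|g_k-T[s_{k-1}+\tfrac12d_{k-1},\,d_{k-1}]\big\|\le3\omega\mu\|d_{k-1}\| .$$
Take the inner product with $d_k$ and use (12) and (13):
$$\mu n_k^2\le\sum_{j<k}|T[d_j,d_{k-1},d_k]|+6\omega\mu\,n_{k-1}n_k\le\mu\Big(\frac2\ell\sum_{j<k}n_j+6\omega\Big)n_{k-1}n_k .$$
Thus $n_k\le n_{k-1}/2\le2^{-k}\ell/10$, which contradicts the exit condition. ■

*Proof of Theorem 1.* Start at $0$ and repeat the local step. Supply the vector $g$ at each outer iterate by the tracking rule, with $h=5\ell$, $\xi=\omega\mu\ell$ and $\xi_j=\xi/(2J)$. Here $J\le C\Lambda$ is the depth of that rule. By Lemma 5, the method succeeds after
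$$n\le1+400\Delta/E\le C\Delta\mu\varepsilon^{-2}$$
local steps.

Fix $\tau\in[\varepsilon,1]$ and put $\delta=\tau^{1-1/p}$ and $\lambda=\delta/\mu$. By Lemma 1, an operation uses a tolerance at most $\tau$ only if its precision parameter is at most $C\delta$. We count these operations.

A local step makes $O(\Lambda^2)$ calls of the fractional iteration and $O(\Lambda^2)$ further operations. All precision parameters are at least $\mu\Lambda^{-C}$. By Lemma 3, the count for one local step is at most $\Lambda^C(1+\sqrt\lambda)$, and it is zero if $\lambda<\Lambda^{-C}$. After enlarging $C$, it is at most $\Lambda^C\min\{\lambda,\sqrt\lambda\}$ in all cases.

In the tracking rule we have $\delta_j=\omega\mu2^{-j}/(10J)$. By Lemma 2, its count is at most $Cn\min\{1,J\lambda\}$. Both contributions are therefore bounded by
$$\Lambda^Cn\min\{\lambda,\sqrt\lambda\}\le\Lambda^{C}\Delta\varepsilon^{-2}\min\{\delta,\sqrt{\delta\mu}\}\le\Lambda^{C}N(\tau),$$
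where $C$ may grow from one expression to the next. The number of direct queries is at most $1+5n\ell\xi^{-1/p}\le CN(\varepsilon)\le CN(\tau)$.

Finally, $\mu\ge c\varepsilon^{1-1/p}$ and $\delta_j\ge\xi^{1-1/p}/(2J)$. So all tolerances are at least $\varepsilon\Lambda^{-C}$. ■

## 6. Lower bounds

We use a chain of variables that a method can discover only one at a time. The potential $U$ below is that of Carmon et al. (2021). The insertion of delay blocks between the nonconvex sites is due to Zhou (2026), and hiding the next variable in the oracle error is an idea of Arjevani et al. (2023). Our additional ingredient is a link whose force saturates. No query can then lift the next variable above a prescribed tolerance.

Let $m,K\ge1$ be integers, $n=mK$, and $R,\rho\ge1$. Put $\varrho=\sqrt K\rho$ and
$$U(t)=\int_1^t\frac{s^2(s-1)}{1+s^2/R^2}\,ds,\qquad\psi(t)=\varrho^2\log\cosh(t/\varrho).$$
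For $y=(y_0,\dots,y_n)$, let $s_j=y_j$ if $K$ divides $j$, and $s_j=\sqrt K\,y_j$ otherwise. Define
$$F(y)=-y_0+\sum_{i=0}^mU(y_{iK})+K\sum_{j=1}^n\psi(s_j-s_{j-1}).$$

**Lemma 6** *Let $\zeta=10^{-4}$.*

*(i) $F(0)-\inf F\le2+(m+1)/12$, and $\|D^kF\|\le C(R^{4-k}+K^2\rho^{2-k})$ for $2\le k\le p+1$.*

*(ii) If $y_j=0$ for all $j\ge k$, then $\partial F/\partial y_j=0$ for $j>k$ and $|\partial F/\partial y_k|\le K^2\rho$. Moreover $\|\nabla F(0)\|=1$.*

*(iii) If $y_n<1/2$, then $\|\nabla F(y)\|>\zeta$.*

*Proof.* (i) We have $U,\psi\ge0$ and $U(0)\le1/12$. Also $U(t)-t\ge-2$, because $U(t)\ge(t-1)^2/4$ for $t\ge1$. This proves the first claim.

Substituting $t/R$ and $t/\varrho$ shows that $|U^{(k)}|\le CR^{4-k}$ and $|\psi^{(k)}|\le C\varrho^{2-k}$ for $k\ge2$. For such $k$, the $k$-th derivative of a separable sum has norm at most the largest $k$-th derivative of a summand. The linear map $y\mapsto(s_j-s_{j-1})_j$ has norm at most $2\sqrt K$. The second claim follows.

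(ii) Define the tensions $t_j=K\psi'(s_j-s_{j-1})$ for $1\le j\le n$, and set $t_0=-1$ and $t_{n+1}=0$. Then
$$\frac{\partial F}{\partial y_j}=\begin{cases}t_j-t_{j+1}+U'(y_j),&K\mid j,\\ \sqrt K\,(t_j-t_{j+1}),&\text{otherwise.}\end{cases} \tag{14}$$
The claims follow from $U'(0)=\psi'(0)=0$ and $|t_j|\le K\varrho$.

(iii) Suppose that $\|\nabla F(y)\|\le\zeta$, and write $z_i=y_{iK}$. By (14) and the Cauchy–Schwarz inequality, the tensions within each block $(i-1)K<j\le iK$ differ by at most $\zeta$. Since $\psi'$ is increasing, the number
$$T_i=K\psi'\big((z_i-z_{i-1})/K\big)$$
lies between the smallest and the largest of them. With $T_0=-1$ and $T_{m+1}=0$, equation (14) gives
$$T_{i+1}\le T_i+U'(z_i)+3\zeta,\qquad0\le i\le m. \tag{15}$$
For $1\le i\le m$, the number $T_i$ has the sign of $z_i-z_{i-1}$, and
$$\tanh|z_i-z_{i-1}|\le|T_i|\le|z_i-z_{i-1}| .$$
For $t<1/2$ we have $U'(t)\le0$. If also $|t|\ge1/4$, then $U'(t)\le-1/34$.

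Let $i\le m$ be the smallest index such that $z_j<1/2$ for all $j\ge i$. If $i=0$ or $z_i\le1/4$, then $T_i\le-1/40$. Otherwise $T_i<0$, and (15) gives $T_{i+1}\le-1/40$. So there is an index $l\ge i$ with $T_l\le-1/40$.

We claim that $T_j\le-1/80$ for all $l\le j\le m+1$. Suppose this holds up to an index $j\le m$. Then $z_l,\dots,z_j$ decrease in steps of at least $1/80$, so at most $40$ of them lie in $(-1/4,1/4)$. At those indices, (15) allows an increase of at most $3\zeta$. At the others it allows none. Hence $T_{j+1}\le-1/40+120\zeta\le-1/80$.

The claim contradicts $T_{m+1}=0$. ■

*Proof of Theorem 2.* In case (b) put $\tau=1$. Let $B\ge2/\zeta$ be a large constant and $C_0=B^p$. Set $r=\tau^{1/p}$, $\delta=r^{p-1}$ and
$$\ell=B\max\{\varepsilon^{1/q},\varepsilon/\delta\},\quad K=\Big\lfloor\sqrt{\tfrac{\delta\ell}{B\varepsilon}}\Big\rfloor,\quad m=\Big\lfloor\frac{\zeta\Delta}{\varepsilon\ell}\Big\rfloor,\quad R=\ell^{2-q},\quad\rho=\frac r\ell .$$
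Since $\tau\ge B^p\varepsilon$, we have $\ell\le B\varepsilon^{1/p}\le r\le1$. Thus $K,R,\rho\ge1$, and $m\ge3$ for small $\varepsilon$. For orthonormal vectors $u_0,\dots,u_n$, to be chosen below, define
$$f(x)=\frac{\varepsilon\ell}\zeta\,F\Big(\frac{\langle x,u_0\rangle}\ell,\dots,\frac{\langle x,u_n\rangle}\ell\Big).$$

*Smoothness and length.* Note that $\varepsilon K^2/\ell\le\delta/B$. For $k=2$ and $k=p+1$, Lemma 6(i) gives
$$\|D^kf\|\le C\big(\varepsilon\ell^{-q}+\delta r^{2-k}/B\big)\le C/B .$$
It also gives $f(0)-\inf f\le\Delta$. Hence $f\in\mathcal F_p(\Delta)$ for large $B$. Furthermore,
$$\frac\varepsilon\zeta K^2\rho\le\frac{\delta r}{\zeta B}\le\frac\tau2,\qquad n=mK\ge c\,\Delta\sqrt\delta\,\varepsilon^{-3/2}\ell^{-1/2}\ge c_0N(\tau). \tag{16}$$

*The oracle.* For a query $(x,\sigma)$, let $k\in\{0,\dots,n+1\}$ be the smallest index such that
$$|\langle x,u_j\rangle|\le\frac\sigma{2\sqrt{n+1}} \tag{17}$$
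holds for all $j\ge k$. Put $\hat x=\sum_{j<k}\langle x,u_j\rangle u_j$. The oracle returns $\nabla f(\hat x)$, but deletes its $u_k$-component if $k\le n$ and that component has modulus at most $\sigma/2$. The total error is at most $\sigma$. By Lemma 6(ii), the answer has no components beyond $u_k$.

Call a query **fine** if $\sigma\le\tau$ in case (a), and if $\sigma\le C_0\varepsilon$ in case (b). By (16), the method makes at most $n$ fine queries.

*Choice of the vectors.* Consider a simulated run in which a query made after $i$ fine queries is answered as if $\langle x,u_j\rangle=0$ for all $j\ge i$. For such a query, $k\le i$.

If the query is not fine, its answer lies in the span of $u_0,\dots,u_{i-1}$. In case (a) this follows from Lemma 6(ii) and (16). In case (b) it follows because $i=0$ for every such query and $\|\nabla f(0)\|=\varepsilon/\zeta\le\sigma/2$.

Consequently, the queries up to and including the $(i+1)$-st fine one depend only on $u_0,\dots,u_{i-1}$ and on the random choices of the method. The same holds for the output, if it occurs before that query. Regard the output as a query with $\sigma=\varepsilon$ for the purpose of (17).

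These are finitely many random vectors. Their inner products with an infinite orthonormal sequence tend to zero almost surely, and hence in probability. We can therefore choose $u_i$ as a new member of that sequence such that, with probability at least $1-1/(2n+2)$, all of them satisfy (17) for $j=i$.

Do this for $i=0,\dots,n$. With probability at least $1/2$, all these events occur. The simulated run then coincides with the true run, and the output satisfies $\langle x,u_n\rangle<\ell/2$. Lemma 6(iii) gives $\|\nabla f(x)\|>\varepsilon$. ■

For a deterministic method, each $u_i$ can be chosen orthogonal to the vectors in question. In that case the theorem remains true even if exact values of $f$ are supplied with every query.

## 7. Work estimates and nested subspaces

Let $X$ be infinite-dimensional, and let a query of tolerance $\tau$ cost $w(\tau)\ge1$. We assume that $w$ is nonincreasing and that $w(\tau/2)\le\kappa_0w(\tau)$ for some constant $\kappa_0$. Let $W(\varepsilon)$ be the infimum of the budgets within which some possibly randomized method succeeds with probability greater than $1/2$, for every $f\in\mathcal F_p(\Delta)$ and every oracle.

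**Corollary 1** *Put $W_*=\sup_{\varepsilon\le\tau\le1}w(\tau)N(\tau)$. Then*
$$cW_*\le W(\varepsilon)\le\Lambda^CW_* .$$
*The upper bound is attained by the method of Theorem 1, which does not depend on $w$. A method whose tolerances never increase needs a budget of at least $c\,w(\varepsilon)\Delta\varepsilon^{-\alpha_p}$.*

*Proof.* Group the queries of Theorem 1 with tolerance above $\varepsilon$ into $O(\Lambda)$ dyadic ranges. Each range costs at most $\Lambda^CW_*$. There are at most $\Lambda^CN(\varepsilon)$ remaining queries, and each costs at most $w(\varepsilon\Lambda^{-C})\le\Lambda^{C'}w(\varepsilon)$. This proves the upper bound.

A method with budget $W$ makes at most $W$ queries, of which at most $W/w(\tau)$ have tolerance at most $\tau$. Both lower bounds now follow from Theorem 2. The range $\varepsilon\le\tau\le C_0\varepsilon$ is covered by $w(\varepsilon)\le Cw(C_0\varepsilon)$. ■

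**Corollary 2** *Let $w(\tau)=\tau^{-\gamma}$ with $\gamma>0$. Then $c\Delta\varepsilon^{-\beta}\le W(\varepsilon)\le\Lambda^C\Delta\varepsilon^{-\beta}$, where*
$$\beta=\max\Big\{\frac74,\ \frac32+\gamma\Big\}\quad\text{for }p=2,$$
$$\beta=\max\Big\{\frac53,\ \frac43+\frac{2p\gamma}{3(p-1)},\ 1+\frac1p+\gamma\Big\}\quad\text{for }p\ge3 .$$
*For $\gamma>1-1/p$ we have $W(\varepsilon)\asymp\Delta\varepsilon^{-1-1/p-\gamma}$ without logarithmic factors. Methods whose tolerances never increase need a budget of at least $c\Delta\varepsilon^{-\alpha_p-\gamma}$, and $\alpha_p+\gamma>\beta$.*

*Proof.* The logarithm of $\tau^{-\gamma}N(\tau)$ is piecewise linear in $\log\tau$. Its maximum is attained at $\tau=1$, at $\tau=\varepsilon$, or at the break point $\tau^{1-1/p}=\varepsilon^{1-1/q}$. These points give the listed exponents. The statement without logarithms follows from Theorem 3. The last statement follows from Corollary 1 and a comparison of exponents. ■

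The oracle in Section 6 need not be the gradient of a discrete objective, and the construction uses many dimensions. For deterministic methods and $\gamma>1-1/p$, neither feature is needed. We show this for Galerkin discretizations, with a one-dimensional argument in the style of Chewi, Bubeck and Salim (2023).

**Theorem 4** *Let $X_0\subsetneq X_1\subsetneq\dots$ be finite-dimensional subspaces of $X$ with orthogonal projections $P_n$. Consider all $f\in\mathcal F_p(\Delta)$ for which $f^n=f\circ P_n$ satisfies (1) on $X$ with $\tau_n=2^{-n}$. Let an evaluation of $\nabla f^n$ cost $2^{\gamma n}$, with $\gamma>1-1/p$. For deterministic methods that use only these evaluations, the optimal worst-case work is of exact order $\Delta\varepsilon^{-1-1/p-\gamma}$.*

*Proof.* The upper bound is Theorem 3.

For the lower bound, fix a smooth $\chi\ge0$ with support in $(0,1)$ and integral $1$. Put $r=B\varepsilon^{1/p}$. For a finite set $S\subset\mathbb Z$, define $\phi$ by $\phi(0)=0$ and
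$$\phi'(t)=-2\varepsilon+2\varepsilon\sum_{i\notin S}\chi(t/r-i).$$
Then $|\phi'|\le C_2\varepsilon$ for a constant $C_2$, and $|\phi''|,|\phi^{(p+1)}|\le1$ for large $B$. The net change of $\phi$ over a cell $[ir,(i+1)r)$ with $i\notin S$ is zero. Hence $\inf\phi\ge-C\varepsilon r(|S|+1)$.

Let $n$ be the largest integer with $2^{-n}\ge C_2\varepsilon$. Choose a unit vector $u\in X_{n+1}\cap X_n^\perp$ and set $f(x)=\phi(\langle x,u\rangle)$. Then $\nabla f^k=0$ for $k\le n$ and $\nabla f^k=\nabla f$ for $k>n$, so (1) holds.

Run the method with the answer $0$ on the levels $k\le n$ and the answer $-2\varepsilon u$ on the levels $k>n$. Let $S$ index the cells that contain $\langle x,u\rangle$ for a query $x$ of the second kind or for the output. All answers are correct for the resulting $f$, and the gradient at the output has norm $2\varepsilon$.

If there are at most $c\Delta/(\varepsilon r)$ queries of the second kind, then $f\in\mathcal F_p(\Delta)$ and the method fails. Each such query costs at least $c\varepsilon^{-\gamma}$. ■

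A second-order discretization with linear cost in two or three space dimensions has $\gamma=1$ or $\gamma=3/2$. Whenever the global smoothness and error bounds above hold, Theorem 3 then applies for every $p\ge2$.

## 8. Conclusions

For nonconvex functions with Lipschitz gradient and Lipschitz $p$-th derivative, formula (2) gives the number of gradient evaluations needed at each tolerance, up to logarithmic factors. A single method is nearly optimal for all doubling cost functions. For power costs, refinement alone cannot attain the optimal exponent, so the mesh sequence has to be nonmonotone.

The results count evaluations only, and they assume known Lipschitz constants. For $\gamma\le1-1/p$ we have not removed the logarithmic factors. In that range we have also not determined whether a method can gain from small dimensions of the discrete spaces.
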